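\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Superadditivity of Effective SNR for Gaussian Signals in Independent Additive Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reception of a Gaussian signal through several branches with independent additive noises is studied. The noise distributions are arbitrary. A set of branches carrying mutual information $I$ is assigned the effective signal-to-noise ratio (SNR) $e^{2I}-1$. It is proved that, at every input power, the effective SNR of all branches together is at least the sum of their individual effective SNRs, and that this extends to overlapping sets of branches. The inequality contains the scalar entropy power inequalities of both Shannon and Costa. For a Gaussian vector input with any covariance, it is shown that among independent additive noises with prescribed per-branch mutual informations, Gaussian noises minimize the total mutual information. The key step is a sharp bound on maximal correlation in terms of mutual information. For independent Cauchy noises of scale $\lambda$, the capacity under a covariance constraint is shown to equal that under Gaussian noise of variance $2\lambda^2$, up to a power factor that tends to one as the largest per-branch SNR tends to zero, uniformly in the number of branches.
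\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns a receiver that observes one signal on several branches, each disturbed by its own independent additive noise. When the noises are Gaussian, maximum ratio combining is optimal, and the signal-to-noise ratios (SNRs) of the branches add. We ask what remains of this law for other noises, including those without a variance.

The question is pressing when the noise is impulsive. In \cite{Pang24}, Pang and Zhang study the additive white Cauchy noise (AWCN) channel. For a receiver with gain vector $\ul h$, they show that a linear combiner attains only the power gain $h_{\max}^2$ of the strongest branch, in place of $\|\ul h\|^2$. They note that the entropy power inequality (EPI) gives a trivial bound for this channel, and they leave open the gain of the optimal receiver and whether linear combining achieves it. In \cite{Gulgun23}, achievable rates of large antenna arrays in Cauchy noise are evaluated numerically.

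The general lower bounds known to us replace each noise by a Gaussian noise with the same variance or the same entropy. In \cite{Ihara78,Diggavi01}, the variance is matched, which says nothing about Cauchy noise. In \cite{Zamir93}, the EPI \cite{Shannon48,Stam59} is extended to arbitrary linear maps, and this permits matching the entropies. The resulting bound does handle degenerate inputs. However, it is not tight even for a single branch at finite power, and it loses about $6.6$ dB on weak Cauchy branches. The natural quantity to match is the mutual information of each branch. For binary-input symmetric channels this is done in the theory of information combining \cite{Land05,Sutskover05}, where binary symmetric channels are shown to be the worst branches. We are not aware of a counterpart for Gaussian inputs.

Several related inequalities are known. In \cite{Costa85}, entropy power is shown to be concave under the addition of a Gaussian variable. In \cite{Rioul11,Courtade18}, the EPI is strengthened by inequalities that involve a Gaussian variable and a \emph{sum} of two or more arbitrary variables. In \cite{ABBN04,Madiman07}, the EPI is extended to overlapping sums. Closest to our setting of parallel observations is \cite{Kagan13}, where the reciprocal variance of the Pitman estimator is shown to be superadditive over overlapping samples. That result concerns squared error under a flat prior, which corresponds to infinite input power.

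We prove that, for a Gaussian input, the addition law holds as an inequality for all independent additive noises and at all powers:
\begin{equation}\label{eq:main}
e^{2I(X;Y_1,\ldots,Y_k)}-1\ \ge\ \sum_{i=1}^k\left(e^{2I(X;Y_i)}-1\right).
\end{equation}
Gaussian noises give equality. The scalar EPI is the high-power limit of (\ref{eq:main}), and the scalar inequality of Costa is the case of two branches, one of which is Gaussian. We also prove a version for overlapping sets of branches. It implies that the effective SNR per branch cannot decrease as identical branches are added.

We then treat a Gaussian vector input with an arbitrary covariance matrix. The Gaussian log-determinant formula remains a lower bound when each noise is matched by the mutual information of its own branch. This sharpens the entropy-matched bound, and it is the best possible bound in terms of the per-branch informations.

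Finally, we return to Cauchy noise and supply a converse valid for all inputs. The two bounds determine the capacity of an arbitrarily large array of weak branches up to a power factor close to one, however large the total SNR may be.

\section{Combining Bound}\label{sec:comb}

Consider the real-valued channel
\begin{equation}\label{eq:model}
Y_i=h_iX+Z_i,\qquad i\in[k]\coloneqq\{1,\ldots,k\},
\end{equation}
where $X\sim\mathcal N(0,P)$ and $X,Z_1,\ldots,Z_k$ are independent. A branch may itself be a vector: $h_i\in\mathbb R^{n_i}$ is deterministic, and $Z_i$ has any distribution on $\mathbb R^{n_i}$. No density or moment is assumed. Logarithms are natural.

For $S\subseteq[k]$, let $Y_S=(Y_i)_{i\in S}$ and define the \emph{effective SNR}
\begin{equation}
\eta_S\coloneqq e^{2I(X;Y_S)}-1\in[0,\infty].
\end{equation}
This is the SNR of the scalar Gaussian channel that carries the same information.

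\begin{theorem}\label{thm:comb}
Let $\mathcal S$ be a family of nonempty subsets of $[k]$, with weights $\beta_S>0$ such that $\sum_{S\ni i}\beta_S\le1$ for every $i$. Then the channel (\ref{eq:model}) satisfies
\begin{equation}\label{eq:frac}
\eta_{[k]}\ \ge\ \sum_{S\in\mathcal S}\beta_S\,\eta_S
\end{equation}
for every $P>0$. In particular, (\ref{eq:main}) holds.
\end{theorem}

The proof compares the growth of the two sides as the input power rises from zero. Its use of score projection and of the variance drop lemma follows \cite{Stam59,ABBN04,Madiman07}. The additional difficulty is that the branch outputs are dependent through $X$, so their scores are correlated. Lemma \ref{lem:mc} below gives exactly the control of this correlation that is needed.

\subsection{Smoothing of Noise}\label{subsec:smooth}

Call a noise vector \emph{regular} if it is the sum of a bounded vector and an independent $\mathcal N(0,\epsilon^2\Id)$ vector, with $\epsilon>0$. Arbitrary independent noises can be approximated in distribution by independent regular ones so that every $I(X;Y_S)$ converges. This takes two steps.

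First, add independent $\mathcal N(0,\epsilon^2\Id)$ vectors to the outputs, obtaining $Y_S^\epsilon$. Data processing gives $I(X;Y_S^\epsilon)\le I(X;Y_S)$. Since mutual information is lower semicontinuous under weak convergence, $I(X;Y_S^\epsilon)\to I(X;Y_S)$ in $[0,\infty]$ as $\epsilon\to0$.

Second, fix $\epsilon$, and let $B$ be the indicator of $\{\max_i\|Z_i\|\le L\}$. As $B$ is independent of $X$,
\begin{equation}
0\le I(X;Y_S^\epsilon|B)-I(X;Y_S^\epsilon)\le H(B).
\end{equation}
Moreover, $I(X;Y_S^\epsilon|B=0)\le\frac12\log(1+P\sum_i\|h_i\|^2/\epsilon^2)$. Hence $I(X;Y_S^\epsilon|B=1)\to I(X;Y_S^\epsilon)$ as $L\to\infty$. Given $B=1$, the noises are independent and regular.

Now take one branch with gain $h$ and regular noise $Z$. For $t\ge0$, let $X_t\sim\mathcal N(0,t)$, and let $p_t$ be the density of $Y(t)=hX_t+Z$. Define the score and the Fisher information in the direction $h$ by
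\begin{equation}
\rho_t=-\frac{h^T\nabla p_t}{p_t},\qquad J(t)=\E[\rho_t(Y(t))^2].
\end{equation}
The density is smooth and positive, and it has Gaussian tails together with its derivatives. The score has mean zero and at most linear growth. These facts justify the differentiations under integrals below.

Since $\partial_tp_t=\frac12(h^T\nabla)^2p_t$, integration by parts gives de Bruijn's identity $\frac{d}{dt}\hh(Y(t))=\frac12J(t)$, where $\hh$ denotes differential entropy. The effective SNR $\eta(t)$ at input power $t$ therefore obeys
\begin{equation}\label{eq:debruijn}
\frac{d}{dt}\log(1+\eta(t))=J(t),\qquad \eta(0)=0.
\end{equation}

\subsection{Maximal Correlation}

\begin{lemma}\label{lem:mc}
Let $Y=hX+Z$, where $X\sim\mathcal N(0,P)$ is independent of $Z$, and suppose that $\eta=e^{2I(X;Y)}-1$ is finite. Whenever $\E[\phi(Y)^2]<\infty$,
\begin{equation}\label{eq:mc}
\Var\big(\E[\phi(Y)|X]\big)\le\eta\,\E\big[\Var(\phi(Y)|X)\big].
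\end{equation}
Equivalently, the squared maximal correlation between $X$ and $Y$ is at most $1-e^{-2I(X;Y)}$.
\end{lemma}

\begin{IEEEproof}
Assume first that $Z$ is regular and that $\phi$ has polynomial growth. For $0\le t\le P$, let $X'_{P-t}\sim\mathcal N(0,P-t)$ be independent of $Y(t)$, so that $hX'_{P-t}+Y(t)$ is distributed as $Y$. Put
\begin{align}
u(t,x)&=\E[\phi(hx+Y(t))]=\int\phi(y)p_t(y-hx)\,dy,\\
v(t)&=\E[\phi(Y)^2]-\E[u(t,X'_{P-t})^2].
\end{align}
Thus $v(t)$ is the average of $\Var\phi(hx+Y(t))$ over $x\sim\mathcal N(0,P-t)$. In particular,
\begin{equation}
v(0)=\E[\Var(\phi(Y)|X)],\qquad v(P)=\Var\phi(Y).
\end{equation}
Because $\partial_tu=\frac12\partial_x^2u$, we have
\begin{equation}
v'(t)=\E\left[\tfrac12\partial_x^2(u^2)-2u\,\partial_tu\right]=\E[(\partial_xu)^2],
\end{equation}
with the functions evaluated at $(t,X'_{P-t})$. Also,
\begin{equation}
\partial_xu(t,x)=\E[\phi(hx+Y(t))\,\rho_t(Y(t))].
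\end{equation}
The score has mean zero, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cr}
(\partial_xu(t,x))^2\le J(t)\Var\phi(hx+Y(t)).
\end{equation}
The factor $J(t)$ does not depend on $x$, because the noise is additive. Averaging over $x$ therefore gives $v'(t)\le J(t)v(t)$. By (\ref{eq:debruijn}),
\begin{equation}
v(P)\le v(0)\exp\int_0^PJ(t)\,dt=(1+\eta)v(0).
\end{equation}
Subtracting $v(0)$ proves (\ref{eq:mc}).

For a general noise and a bounded continuous $\phi$, pass to the limit along the approximation of Section \ref{subsec:smooth}. Such functions are dense in $L^2(P_Y)$, and both sides of (\ref{eq:mc}) are continuous on that space.
\end{IEEEproof}

Gaussian noise gives equality in the maximal correlation bound. The device of tracking a conditional variance while information is revealed continuously is familiar from stochastic localization; see, e.g., \cite{Chen22}. Maximal correlation, for partial sums of identically distributed variables, is used to prove entropy monotonicity in \cite{Courtade16}.

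\subsection{Superadditivity}\label{subsec:proof}

We recall the variance drop lemma \cite{ABBN04,Madiman07}. If each $\psi_S$ is a square-integrable, zero-mean function of $(Z_i)_{i\in S}$, and the weights are as in Theorem \ref{thm:comb}, then
\begin{equation}\label{eq:drop}
\E\Big[\Big(\sum_S\psi_S\Big)^2\Big]\le\sum_S\frac{\E[\psi_S^2]}{\beta_S}.
\end{equation}
Indeed, let $\psi_S=\sum_{\emptyset\ne U\subseteq S}\psi_{S,U}$ be the Hoeffding decomposition. Terms with different $U$ are orthogonal. For each $U$, we have $\sum_{S\supseteq U}\beta_S\le1$, and hence $(\sum_{S\supseteq U}\psi_{S,U})^2\le\sum_{S\supseteq U}\psi_{S,U}^2/\beta_S$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:comb}]
By Section \ref{subsec:smooth}, we may assume that all noises are regular. We discard the sets $S$ on which all gains vanish, and assume that some set remains. Then $\eta_S(t)>0$ for every $S\in\mathcal S$ and $t>0$. Define
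\begin{equation}
\bar\eta(t)=\sum_S\beta_S\eta_S(t),\qquad
\Delta(t)=\log\frac{1+\eta_{[k]}(t)}{1+\bar\eta(t)}.
\end{equation}
We shall prove that
\begin{equation}\label{eq:barrier}
\Delta(t)<0\quad\Longrightarrow\quad\Delta'(t)\ge0.
\end{equation}
This suffices. Indeed, $\Delta(0)=0$, and if $\Delta(P)<0$, then $\Delta$ would be nondecreasing between its last zero in $[0,P]$ and $P$, which is impossible.

Fix $t$ with $\Delta(t)<0$, and suppress it in the notation. By data processing,
\begin{equation}\label{eq:order}
\eta_S\le\eta_{[k]}<\bar\eta\qquad\text{for all }S\in\mathcal S.
\end{equation}
Regard $Y_S$ as a single branch, with score $\rho_S=\rho_S(Y_S)$ and Fisher information $J_S$. With
\begin{equation}
a_S=\beta_S\frac{1+\eta_S}{1+\bar\eta},
\end{equation}
the identity (\ref{eq:debruijn}) gives $\Delta'=J_{[k]}-\sum_Sa_SJ_S$.

Integrating out the branches outside $S$ shows that $\rho_S=\E[\rho_{[k]}|Y_S]$. Hence $\E[\rho_{[k]}\rho_S]=J_S$. Let $T=\sum_Sa_S\rho_S$. Expanding $\E[(\rho_{[k]}-T)^2]\ge0$, we obtain
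\begin{equation}\label{eq:test}
\Delta'\ge\sum_Sa_SJ_S-\E[T^2].
\end{equation}

Split the Fisher information as $J_S=b_S^2+v_S$, where $b_S\ge0$ and
\begin{equation}
b_S^2=\Var(\E[\rho_S|X]),\qquad v_S=\E[\Var(\rho_S|X)].
\end{equation}
Lemma \ref{lem:mc} states that $b_S^2\le\eta_Sv_S$. We bound $\E[T|X]$ by the triangle inequality in $L^2$, and we apply (\ref{eq:drop}) conditionally on $X$. This gives
\begin{align}
\E[T^2]&\le\Big(\sum_Sa_Sb_S\Big)^2+\sum_S\frac{a_S^2v_S}{\beta_S}\nonumber\\
&\le\sum_S\frac{a_S^2}{\beta_S}\left(\frac{\bar\eta\,b_S^2}{\eta_S}+v_S\right),\label{eq:T}
\end{align}
where the second line is the Cauchy--Schwarz inequality with weights $\beta_S\eta_S$. Now substitute (\ref{eq:T}) into (\ref{eq:test}), and use the identity
\begin{multline}
(1+\bar\eta)(b_S^2+v_S)-(1+\eta_S)\left(\frac{\bar\eta\,b_S^2}{\eta_S}+v_S\right)\\
=(\bar\eta-\eta_S)\left(v_S-\frac{b_S^2}{\eta_S}\right).
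\end{multline}
The result is
\begin{equation}
\Delta'\ge\sum_Sa_S\,\frac{\bar\eta-\eta_S}{1+\bar\eta}\left(v_S-\frac{b_S^2}{\eta_S}\right).
\end{equation}
Every term is nonnegative, by (\ref{eq:order}) and Lemma \ref{lem:mc}. This proves (\ref{eq:barrier}).
\end{IEEEproof}

\subsection{Relation to Entropy Power Inequalities}

For a scalar $Z$ of finite differential entropy, write $N(Z)=e^{2\hh(Z)}/(2\pi e)$. A branch with unit gain then has $1+\eta(t)=N(X_t+Z)/N(Z)$.

First, combine an arbitrary branch with a Gaussian branch of SNR $P/t-1$, where $0<t<P$. Given the output of the Gaussian branch, $X$ is Gaussian with variance $t$. By the chain rule, the pair has effective SNR $(P/t)(1+\eta(t))-1$. So (\ref{eq:main}) becomes
\begin{equation}\label{eq:costa}
\frac{\eta(t)}{t}\ge\frac{\eta(P)}{P},\qquad 0<t\le P.
\end{equation}
For a scalar noise, this is Costa's inequality \cite{Costa85},
\begin{equation}
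N(X_t+Z)\ge\Big(1-\frac tP\Big)N(Z)+\frac tP\,N(X_P+Z).
\end{equation}

Second, take two scalar branches with unit gains, whose noises have finite variances and entropies. As $P\to\infty$,
\begin{align}
\hh(Y_1,Y_2)&=\hh(Z_1-Z_2)+\hh(X+Z_1|Z_1-Z_2)\nonumber\\
&=\hh(Z_1-Z_2)+\tfrac12\log(2\pi eP)+o(1).
\end{align}
Dividing (\ref{eq:main}) by $P$ and taking the limit gives
\begin{equation}
\frac{N(Z_1-Z_2)}{N(Z_1)N(Z_2)}\ge\frac1{N(Z_1)}+\frac1{N(Z_2)},
\end{equation}
which is Shannon's EPI.

For two branches with finite informations, (\ref{eq:main}) also has a simple form in terms of Linfoot's coefficient $r(U;V)=\sqrt{1-e^{-2I(U;V)}}$ \cite{Linfoot57}. Since $I(Y_1;Y_2)=I(X;Y_1)+I(X;Y_2)-I(X;Y_1,Y_2)$, it reads
\begin{equation}
r(Y_1;Y_2)\le r(X;Y_1)\,r(X;Y_2).
\end{equation}

\subsection{Combining Gain}\label{subsec:gain}

Let the noises be scalar, independent and identically distributed (i.i.d.), and let $\eta(t)$ refer to one branch with unit gain. Branch $i$ has effective SNR $\eta(h_i^2P)$. By (\ref{eq:main}) and (\ref{eq:costa}),
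\begin{equation}\label{eq:gain}
\eta_{[k]}\ge\sum_{i=1}^k\eta(h_i^2P)\ge\eta(\|\ul h\|^2P).
\end{equation}
With a Gaussian input, the optimal receiver thus has a power gain of at least $\|\ul h\|^2$, for every noise distribution and at every power. For Cauchy noise, a linear combiner has gain at most $h_{\max}^2$ \cite[Sec. III]{Pang24}, so it falls short whenever two of the gains are nonzero.

If the gains are also equal, apply Theorem \ref{thm:comb} to the subsets of size $k-1$, with $\beta_S=1/(k-1)$. This gives
\begin{equation}\label{eq:mono}
\frac{\eta_{[k]}}{k}\ge\frac{\eta_{[k-1]}}{k-1},\qquad k\ge2.
\end{equation}

\subsection{Role of Assumptions}

Conditional independence of the outputs cannot replace additivity. If $Y_1=Y_2$ is the sign of $X$, then each branch has effective SNR $3$, and so does the pair.

The input must also be Gaussian. Suppose that $X$ has variance $P\in(0,\infty)$ and satisfies (\ref{eq:main}) for all Gaussian noises. Take $k$ branches with unit gain and noise variance $k$. Together they are equivalent to one branch with noise variance one. Each has mutual information $P/(2k)+o(1/k)$ \cite[Lemma 1]{Guo05}. Letting $k\to\infty$ in (\ref{eq:main}) shows that $X$ achieves the capacity $\frac12\log(1+P)$. Hence $X$ is Gaussian.

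\section{Discussion on Vector Input Case}\label{sec:vector}

We now let the branches observe different, correlated signals:
\begin{equation}\label{eq:vecmodel}
\ul Y=\ul X+\ul Z\in\mathbb R^k.
\end{equation}
The components of $\ul Z$ are independent of each other and of $\ul X$. A multi-antenna channel with matrix $H$ and input covariance $Q$ corresponds to a signal $\ul X$ of covariance $HQH^T$.

\begin{theorem}\label{thm:vec}
In (\ref{eq:vecmodel}), let $\ul X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ possibly singular. Let $W=\diag(w_1,\ldots,w_k)$, where $w_i\in[0,\infty)$ and
\begin{equation}\label{eq:match}
\tfrac12\log(1+w_i\Sigma_{ii})\le I(X_i;Y_i),\qquad i\in[k].
\end{equation}
Then
\begin{equation}\label{eq:det}
I(\ul X;\ul Y)\ge\tfrac12\log\det(\Id+W\Sigma).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Keep the noises fixed, and write $F_k(\Sigma)=e^{2I(\ul X;\ul Y)}$. We use induction on $k$. The case $k=1$ is (\ref{eq:match}). If $\Sigma_{kk}=0$, the last branch can be deleted from both sides, so assume that $\Sigma_{kk}>0$.

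A subscript ``$-$'' denotes deletion of index $k$. Let $\ul c=\E[\ul X_-X_k]$, and write
\begin{equation}
\ul X_-=\frac{\ul c}{\Sigma_{kk}}X_k+\ul X',\qquad
\Sigma'=\Sigma_--\frac{\ul c\,\ul c^T}{\Sigma_{kk}},
\end{equation}
where $\ul X'\sim\mathcal N(0,\Sigma')$ is independent of $X_k$. Then $\ul Y_-$ and $Y_k$ are two branches observing the scalar $X_k$. Their noises, $\ul X'+\ul Z_-$ and $Z_k$, are independent. Theorem \ref{thm:comb} and (\ref{eq:match}) give
\begin{equation}\label{eq:step}
e^{2I(X_k;\ul Y)}\ge e^{2I(X_k;\ul Y_-)}+w_k\Sigma_{kk}.
\end{equation}
By the chain rule,
\begin{align}
I(\ul X;\ul Y)&=I(X_k;\ul Y)+I(\ul X';\ul X'+\ul Z_-),\\
I(\ul X_-;\ul Y_-)&=I(X_k;\ul Y_-)+I(\ul X';\ul X'+\ul Z_-).
\end{align}
Multiplying (\ref{eq:step}) by $F_{k-1}(\Sigma')$ therefore yields
\begin{equation}
F_k(\Sigma)\ge F_{k-1}(\Sigma_-)+w_k\Sigma_{kk}F_{k-1}(\Sigma').
\end{equation}
Since $\Sigma'_{ii}\le\Sigma_{ii}$, inequality (\ref{eq:costa}) shows that (\ref{eq:match}) holds for $\Sigma'$ with the same $w_i$. The induction hypothesis applies to both terms, and
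\begin{equation}
F_k(\Sigma)\ge\det(\Id+W_-\Sigma_-)+w_k\Sigma_{kk}\det(\Id+W_-\Sigma').
\end{equation}
The right side equals $\det(\Id+W\Sigma)$, by linearity of the determinant in the last row and the Schur complement formula.
\end{IEEEproof}

Gaussian noises of variances $1/w_i$ give equality in both (\ref{eq:match}) and (\ref{eq:det}). So no better lower bound can be expressed through $\Sigma$ and the per-branch informations.

When the noise entropies are finite, the scalar EPI shows that $w_i=1/N(Z_i)$ satisfies (\ref{eq:match}). This choice gives the entropy-matched bound that follows from \cite{Zamir93}. Theorem \ref{thm:vec} allows us to raise it to
\begin{equation}
w_i=\frac{1}{N(Z_i)}\cdot\frac{N(X_i+Z_i)-N(Z_i)}{\Sigma_{ii}}
\end{equation}
whenever $\Sigma_{ii}>0$. The second factor is at least one, and it exceeds one unless $Z_i$ is Gaussian.

Both theorems carry over to complex channels with a circularly symmetric Gaussian input, provided that each noise is circularly symmetric, i.e., $e^{j\theta}Z_i$ is distributed as $Z_i$ for every $\theta$. The effective SNR is then $e^I-1$, and the factors $\frac12$ in (\ref{eq:match}) and (\ref{eq:det}) are removed.

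To see this, let the real and imaginary parts of $X_t$ each have variance $t$. The smoothing of Section \ref{subsec:smooth} preserves circular symmetry. The Fisher information $J(t)$ in the direction $e^{j\theta}h$ is therefore the same for every $\theta$. The two real input dimensions give $dI/dt=J(t)$, which is again (\ref{eq:debruijn}). In Lemma \ref{lem:mc}, $(\partial_xu)^2$ becomes $\|\nabla_xu\|^2$. This is the square of the largest directional derivative, so (\ref{eq:cr}) still holds. The proof of Theorem \ref{thm:comb} is unchanged, using the scores in the direction $h$. The proofs of (\ref{eq:costa}) and Theorem \ref{thm:vec} need only $e^I$ in place of $e^{2I}$ and conjugate transposes in place of transposes.

\section{Capacity Bounds for Cauchy Noise}\label{sec:cauchy}

Let the noises in (\ref{eq:vecmodel}) be i.i.d. with density $f(z)=\lambda/[\pi(\lambda^2+z^2)]$. Define
\begin{equation}
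C(\Sigma)=\sup_{\E[\ul X\,\ul X^T]\preceq\Sigma}I(\ul X;\ul Y),\qquad
\gamma_*=\max_i\frac{\Sigma_{ii}}{\lambda^2}.
\end{equation}
The supremum is over all input distributions, and $\gamma_*$ is the largest per-branch SNR in the sense of \cite{Pang24}.

\begin{theorem}\label{thm:cauchy}
For every $k$ and every $\Sigma\succeq0$,
\begin{equation}\label{eq:cauchy}
\frac12\log\det\Big(\Id+\frac{\kappa_-\Sigma}{2\lambda^2}\Big)\le C(\Sigma)\le\frac12\log\det\Big(\Id+\frac{\kappa_+\Sigma}{2\lambda^2}\Big),
\end{equation}
where $\kappa_-=\max\{e^{-7\gamma_*/4},\,e/(4\pi)\}$ and $\kappa_+=e^{9\gamma_*/2}$. The input $\mathcal N(0,\Sigma)$ achieves at least the lower bound.
\end{theorem}

By scaling, we take $\lambda=1$ in the proof. The Cauchy density is the Poisson kernel of the upper half-plane. Hence $\E[\psi(x+Z)]=\psi(x+j)$ when $\psi(y)$ is $(y+j)^{-1}$, $(y+j)^{-2}$ or $\log|y+j|$.

\subsection{Lower Bound}

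Consider one branch with $X\sim\mathcal N(0,t)$, and put $\phi(y)=y/(1+y^2)$. With $\omega=(y+j)^{-1}$, we have $\phi=\operatorname{Re}\omega$ and $\phi^2=\frac12(\operatorname{Re}(\omega^2)-\operatorname{Im}\omega)$. Therefore
\begin{align}
\E[\phi(x+Z)]&=\frac{x}{x^2+4},\\
\E[\phi(x+Z)^2]&=\frac{3x^2+4}{2(x^2+4)^2}\le\frac{x^2+4}{32}.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{equation}
\E[X\phi(Y)]\ge\frac{(\E[X^2])^2}{\E[X^2(X^2+4)]}=\frac{t}{3t+4}.
\end{equation}
Let $r$ be the correlation coefficient of $X$ and $\phi(Y)$. Estimating $X$ linearly from $\phi(Y)$ gives $I(X;Y)\ge-\frac12\log(1-r^2)$. Thus
\begin{equation}
\eta(t)\ge r^2\ge\frac{t/2}{(1+3t/4)^2(1+t/4)}\ge\frac t2\,e^{-7t/4}.
\end{equation}
In addition, the EPI and $\hh(Z)=\log4\pi$ give $\eta(t)\ge et/(8\pi)$, as in \cite{Pang24}. So (\ref{eq:match}) holds with $w_i=\kappa_-/2$, and Theorem \ref{thm:vec} yields the lower bound.

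\subsection{Upper Bound}

Subtracting the input mean does not change the information, and the upper bound in (\ref{eq:cauchy}) is monotone in $\Sigma$. It therefore suffices to treat a zero-mean input of covariance exactly $\Sigma\ne0$. Write $\ul X=H\ul G$, where $H$ has full column rank, $HH^T=\Sigma$, and $\ul G$ has identity covariance. The distribution of $\ul G$ is otherwise arbitrary.

Let $V(z)=\log(1+z^2)$ and $R_i=V'(Z_i)$, so that $\E[R_i]=0$ and $\E[R_i^2]=\frac12$. Define
\begin{gather}
K=(\Id+\tfrac12H^TH)^{-1},\qquad M=HKH^T,\\
\ul m=(\Id-K)\ul G+KH^T\ul R.
\end{gather}
Let $q$ be the output density obtained when $\ul G$ is replaced by a vector with law $\nu_0=\mathcal N(0,\Id)$. For any $\nu$, Jensen's inequality gives the variational bound
\begin{equation}\label{eq:gibbs}
-\log q(\ul y)\le D(\nu\|\nu_0)-\int\sum_i\log f\big(y_i-(H\ul g)_i\big)\,\nu(d\ul g).
\end{equation}
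For each realization of $(\ul G,\ul Z)$, we choose $\nu=\mathcal N(\ul m,K)$. Since $\frac12KH^THK=K-K^2$, we have $\E\|\ul m\|^2=\tr(\Id-K)$. Consequently,
\begin{equation}
\E[D(\nu\|\nu_0)]=-\tfrac12\log\det K=\tfrac12\log\det(\Id+\Sigma/2).
\end{equation}

Let $\ul\xi\sim\nu_0$ be independent of everything else, and set
\begin{equation}
\ul U=H(\ul m+K^{1/2}\ul\xi-\ul G).
\end{equation}
This vector has mean zero and covariance $H[K^2+(K-K^2)+K]H^T=2M$. Combining (\ref{eq:gibbs}) with the duality bound $I(\ul X;\ul Y)\le\E[\sum_i\log f(Z_i)-\log q(\ul Y)]$, we get
\begin{multline}\label{eq:dual}
I(\ul X;\ul Y)\le\tfrac12\log\det(\Id+\Sigma/2)\\
+\sum_i\E[V(Z_i-U_i)-V(Z_i)].
\end{multline}

Write $U_i=U_i'+M_{ii}R_i$. Then $U_i'$ is independent of $Z_i$, and $\E[(U_i')^2]=2M_{ii}-M_{ii}^2/2$. Since $V''\le2$,
\begin{multline}
V(Z_i-U_i)\le V(Z_i-U_i')\\
-M_{ii}R_iV'(Z_i-U_i')+M_{ii}^2R_i^2.
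\end{multline}
For a fixed $u$, the Poisson formula gives
\begin{equation}\label{eq:kl}
\E[V(Z_i-u)-V(Z_i)]=\log(1+u^2/4)\le u^2/4.
\end{equation}
Integrating by parts, and differentiating the equality in (\ref{eq:kl}) twice, we find
\begin{align}
\E[R_iV'(Z_i-u)]&=\E[V''(Z_i-u)]\nonumber\\
&=\frac{2(4-u^2)}{(4+u^2)^2}\ge\frac12-\frac{3u^2}{8}.
\end{align}
The $i$th summand in (\ref{eq:dual}) is therefore at most
\begin{equation}
\Big(\frac14+\frac{3M_{ii}}8\Big)\E[(U_i')^2]-\frac{M_{ii}}2+\frac{M_{ii}^2}2\le\frac98M_{ii}^2.
\end{equation}
We have shown that
\begin{equation}\label{eq:additive}
I(\ul X;\ul Y)\le\frac12\log\det(\Id+\Sigma/2)+\frac98\sum_iM_{ii}^2.
\end{equation}

Finally, $M=\Sigma(\Id+\Sigma/2)^{-1}$, so $M_{ii}\le\gamma_*$. Let $\mu_1,\ldots,\mu_k$ be the eigenvalues of $\Sigma/2$. By concavity of the logarithm,
\begin{equation}
\frac98\sum_iM_{ii}^2\le\frac12\sum_l\frac{\mu_l\log\kappa_+}{1+\mu_l}
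\le\frac12\sum_l\log\frac{1+\kappa_+\mu_l}{1+\mu_l}.
\end{equation}
Substitution into (\ref{eq:additive}) completes the proof of Theorem \ref{thm:cauchy}.

\subsection{Weak-Branch and Many-Branch Regimes}

The vector AWCN channel of \cite{Pang24} is the case $\Sigma=P\ul h\,\ul h^T$. With $\gamma=P/\lambda^2$, Theorem \ref{thm:cauchy} gives
\begin{equation}\label{eq:weak}
C=\frac12\log\left(1+\frac{\|\ul h\|^2\gamma}{2}\big(1+O(h_{\max}^2\gamma)\big)\right)
\end{equation}
as $h_{\max}^2\gamma\to0$, with an absolute implied constant. The capacity-per-unit-cost analysis of \cite{Verdu90,Pang24} applies when the total SNR $\|\ul h\|^2\gamma$ is small, whereas (\ref{eq:weak}) places no restriction on it. In this regime, the entropy-matched bound is too small by the power factor $4\pi/e$, which is about $6.6$ dB.

The variance $2\lambda^2$ is the reciprocal of the Fisher information of the noise. The principle that weak observations behave like Gaussian ones of equal Fisher information is well known; see, e.g., \cite{Krzakala16} for rank-one matrix estimation. The new feature of (\ref{eq:cauchy}) is that the error is a power factor determined by $\gamma_*$ alone.

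For $k$ unit gains and any fixed $\gamma$, the ratio $\eta_{[k]}/k$ is nondecreasing by (\ref{eq:mono}), and its limit is $\gamma/2$. Indeed, $M_{ii}\le2/k$ here, so (\ref{eq:additive}) gives $1+\eta_{[k]}\le e^{9/k}(1+k\gamma/2)$. In the other direction, if an i.i.d. noise has finite Fisher information $J$ and a finite moment of some positive order, then the Pitman estimator has mean squared error $(1+o(1))/(kJ)$ \cite{Ibragimov81}, \cite[eq. (17)]{Kagan13}. This applies with $J=1/(2\lambda^2)$. The Gaussian rate-distortion bound then gives $1+\eta_{[k]}\ge(1-o(1))k\gamma/2$.

\section{Conclusion}

For a Gaussian signal in independent additive noises, the addition of SNRs familiar from maximum ratio combining is the worst case, once SNR is measured through mutual information. The same holds for the log-determinant formula with a Gaussian vector input. The loss of combining gain observed for Cauchy noise is thus caused by the linear front end, and an optimal receiver does not suffer it under any independent additive noises. We have not characterized all cases of equality in Theorems \ref{thm:comb} and \ref{thm:vec}. For Cauchy branches of moderate or high SNR, Theorem \ref{thm:cauchy} bounds the capacity but does not determine it.

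\end{document}
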